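\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xcolor,mdframed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newmdenv[backgroundcolor=black!10,hidealllines=true]{graybox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof of the Data-Dependent Bound for\\
Active Sequential Prediction-Powered Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short, self-contained proof of the main theorem of
\citet{SW26}, a time-uniform error bound for an active mean estimator whose query
probability is set by Follow-the-Regularized-Leader (FTRL). The original proof
imports a variance-adaptive form of Freedman's inequality and the regret theorem
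for FTRL. We use neither. The policy adds no excess variance once a certain running
sum reaches the budget, and until then its excess variance is at most a constant
times that same sum. Concentration follows from one application of Ville's
inequality. The resulting bound is also sharper: the leading variance term carries
no oracle approximation factor, and only one of the two oracle inequalities is needed.
\end{abstract}

\section{Introduction}

Estimating a mean is harder when labels are expensive and only a fraction of them
can be collected. Active statistical inference \citep{ZC24} addresses this by
querying labels at random and filling in the rest with model predictions, reweighted
so that the estimate stays unbiased. For the sequential version of this estimator,
\citet{SW26} let FTRL choose the query probability. Their main result (their
Theorem~2) bounds the error at all rounds simultaneously, in terms of the variance
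of the best fixed query probability in hindsight.

Their proof rests on two general results. One is a form of Freedman's inequality
that adapts to the realized variance, which is itself derived from the classical
inequality by splitting the range of the variance into pieces. The other is the
regret theorem for FTRL. To apply it, they convert variances into oracle losses,
bound the regret, and convert the benchmark's losses back into variances.

In this work, we replace both results by direct computations, so that the whole
argument takes about a page and uses nothing beyond optional stopping. The main
observation is that the policy is a clipped running sum of nonnegative terms. Each
round's excess variance can be charged to that round's term, and the charges stop
when the sum reaches the budget. This avoids the linearization, be-the-leader and
stability steps behind the FTRL theorem. It also avoids the conversion back to
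variances, which is where the original bound loses a multiplicative factor.

\section{Preliminaries and Notation}

We first fix the model. Let $\F_t$ contain everything observed in the first $t$ of
$T$ rounds. The covariate-label pair $(x_t,y_t)$ is drawn from a fixed distribution,
independently of $\F_{t-1}$, and the target is $\mu_y=\E[y_t]$. A predictor $f_t$
and a query rule $\pi_t$ with values in $(0,1]$ are determined by $\F_{t-1}$. Given
$\F_{t-1}$, $x_t$ and $y_t$, the indicator $\xi_t$ that the label is queried is
$\mathrm{Bernoulli}(\pi_t(x_t))$. After $t$ rounds, the estimate is
\[
w_{t+1}=\frac1T\sum_{s=1}^t g_s,
\qquad
g_s:=f_s(x_s)+\bigl(y_s-f_s(x_s)\bigr)\frac{\xi_s}{\pi_s(x_s)} .
\]
Since $\E[g_t\mid \F_{t-1},x_t,y_t]=y_t$, we have $\E[g_t\mid\F_{t-1}]=\mu_y$. We write
\[
\sigma_t^2:=\E\bigl[(g_t-\mu_y)^2\mid\F_{t-1}\bigr],\qquad
S_t:=\sum_{s=1}^t\sigma_s^2,\qquad
r_t:=\E\bigl[(y_t-f_t(x_t))^2\mid\F_{t-1}\bigr].
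\]
Throughout, we keep the assumptions of \citet{SW26} that $T\ge4$, that
$\delta\in(0,1/e)$, and that $|g_t|\le G$ for a constant $G>0$. We abbreviate
\[
b:=G+|\mu_y|,\qquad L:=\log\bigl(\log(T)/\delta\bigr),
\]
so that $|g_t-\mu_y|\le b$ and $L>1$. Logarithms are natural, and relations between
random variables hold almost surely.

\section{Related Work}

\textbf{Active Statistical Inference.} The estimator is due to \citet{ZC24} and
builds on prediction-powered inference \citep{ABFJZ23}. Our Lemma~\ref{lem:var} is
the conditional form of the variance formula in Section~4 of \citet{ZC24}. The
closest work is \citet{SW26}, which is the source of the policy, of both theorems
below in their original form, and of the only earlier proof that we know. That paper
also notes that the policy has a closed form and that the best fixed probability is
the largest one allowed.

\textbf{Martingale Concentration.} The inequality imported by \citet{SW26} is
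Lemma~3 of \citet{RSS12}, which descends from \citet{F75} and Lemma~2 of
\citet{BDHKRT08}. \citet{BLLRS11} point out that the latter lemma can be recovered
from the exponential supermartingale with a fixed parameter. Combining geometrically
spaced parameters is a standard technique that goes back to \citet{DR67}; see the
stitched and discrete mixture boundaries of \citet{HRMS21}. Our proof of
Theorem~\ref{thm:conc} is an instance of this technique. We contribute only a choice
of grid that gives the required constants, for both tails, with almost no computation.

\textbf{Lazy Gradient Descent.} FTRL with linearized losses and a quadratic
regularizer is also known as lazy gradient descent. Its tendency to stay at a vertex
of the feasible set has been used to improve on worst-case regret bounds, for example
by \citet{AL20}. We use a one-dimensional, deterministic case of this behavior.

\section{Non-asymptotic Analysis of the Estimator}\label{sec:conc}

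In this section, we bound the error under an arbitrary query rule. We need one
classical fact.

\begin{graybox}
\begin{lemma}[Ville's inequality \citep{V39}]\label{lem:ville}
If $(W_t)_{t=0}^T$ is a nonnegative supermartingale and $a>0$, then
$\mathrm{Prob}(\exists t\le T: W_t\ge a)\le \E[W_0]/a$.
\end{lemma}
\end{graybox}

To see this, stop the process when it first reaches $[a,\infty)$, or at time $T$ if
it never does. The stopped value has mean at most $\E[W_0]$, and Markov's inequality
applies. Lemma~\ref{lem:ville} is enough to obtain Theorem~1 of \citet{SW26} with
the same constants.

\begin{graybox}
\begin{theorem}\label{thm:conc}
For any query rule, the following holds for all $t\in[T]$ on an event of probability
at least $1-\delta$:
\[
|w_{t+1}-\mu_y|\le
\frac{2\max\{2\sqrt{S_t},\,b\sqrt L\}\sqrt L}{T}+\Bigl(1-\frac tT\Bigr)|\mu_y| .
\]
\end{theorem}
\end{graybox}

The proof is in Appendix~\ref{app:conc}. We remark that it covers both tails with
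total failure probability $\delta$. The inequality quoted by \citet{SW26} is
one-sided, and applying it to each sign would give $2\delta$.

\section{Analysis of the Query Policy}\label{sec:policy}

Theorem~\ref{thm:conc} leaves us with the task of bounding $S_t$. From now on, the
query probability does not depend on the current covariate, and the conditional
variance takes a simple form.

\begin{graybox}
\begin{lemma}\label{lem:var}
If $\pi_t(x_t)=p_t$ is $\F_{t-1}$-measurable and $r_t<\infty$, then
$\sigma_t^2=\Var(y_t)+(1/p_t-1)\,r_t$.
\end{lemma}
\end{graybox}

The residual $r_t$ is unknown, so the learner is given an oracle value
$\Phi_t=\Phi_t(x_t)\ge0$ in round $t$. For parameters $0<\beta<\tau<1$ and
$\gamma>0$, and with $R(p):=p^2/2$, the policy of \citet{SW26} is
\begin{mdframed}
\begin{equation}\label{eq:policy}
p_t=\operatorname*{arg\,min}_{p\in[\beta,\tau]}\ \gamma\theta_{t-1}p+R(p),
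\qquad \theta_{t-1}:=-\sum_{s=1}^{t-1}\frac{\Phi_s}{p_s^2}.
\end{equation}
\end{mdframed}
Their benchmark is a minimizer $p^*_{1:t}$ of $\sum_{s\le t}\Phi_s/p$ over
$p\in[\beta,\tau]$. Its cumulative variance, evaluated with the same predictors, is
\[
\sigma^{*2}_{1:t}:=\sum_{s=1}^t\Bigl(\Var(y_s)+\bigl(1/p^*_{1:t}-1\bigr)r_s\Bigr).
\]
We can now state the main theorem.

\begin{graybox}
\begin{theorem}\label{thm:main}
Suppose that $r_t\le c_0\Phi_t$ and $\Phi_t\le B$ for all $t$, where $c_0,B>0$ are
constants. Run the policy \eqref{eq:policy} with $\gamma=\beta^2/(B\sqrt T)$. Then,
on an event of probability at least $1-\delta$, every $t\in[T]$ satisfies
\[
|w_{t+1}-\mu_y|\le
\frac{2\max\{2\sqrt{\Psi_t},\,b\sqrt L\}\sqrt L}{T}+\Bigl(1-\frac tT\Bigr)|\mu_y| ,
\]
where $\Psi_t:=S_t$ obeys
\begin{equation}\label{eq:psi}
\Psi_t\le\sigma^{*2}_{1:t}+\frac{c_0B}{\beta^2}
\left(\frac{t}{2\sqrt T}
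+\Bigl(R(p^*_{1:t})-\min_{p\in[\beta,\tau]}R(p)\Bigr)\sqrt T\right).
\end{equation}
\end{theorem}
\end{graybox}

The proof is in Appendix~\ref{app:policy}. Theorem~2 of \citet{SW26} assumes in
addition that $\Phi_t/c_1\le r_t$. Its conclusion is \eqref{eq:psi} with
$c_0c_1\sigma^{*2}_{1:t}$ in place of $\sigma^{*2}_{1:t}$, and $2t/\sqrt T$ in place
of $t/(2\sqrt T)$. Since $c_0c_1\ge1$, it follows from
Theorem~\ref{thm:main}.\footnote{The original proof also uses $c_0c_1\ge1$. The two
oracle inequalities force it unless every $\Phi_t$ is almost surely zero. In that
degenerate case it must be read as part of the hypothesis: otherwise one could take
a perfect predictor and let $c_0\to0$, and the bound would contradict the central
limit theorem.}

Thus the oracle constants enter only the $O(\sqrt T)$ term of \eqref{eq:psi}. The
reason is that we subtract the benchmark's variance before invoking the oracle, so
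the terms that do not depend on the policy cancel. The original proof instead bounds
those terms, whose sum in round $t$ is $\Var(y_t)-r_t$, by $c_0c_1$ times themselves.
When $c_0c_1>1$, that step needs $r_t\le\Var(y_t)$, which fails for a poor predictor.
Our argument has no such requirement.

\appendix

\section{Proof of the result in Section~\ref{sec:conc}}\label{app:conc}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Let $M_t:=\sum_{s\le t}(g_s-\mu_y)$ and $\rho_t:=\max\{2\sqrt{S_t/L},\,b\}$. Since
$w_{t+1}-\mu_y=M_t/T-(1-t/T)\mu_y$, it suffices to show that $|M_t|\le2L\rho_t$ for
all $t\in[T]$ with probability at least $1-\delta$.

For $|\lambda|\le1/b$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives
\[
\E\bigl[e^{\lambda(g_t-\mu_y)}\mid\F_{t-1}\bigr]
\le1+\lambda^2\sigma_t^2\le e^{\lambda^2\sigma_t^2},
\]
so $\exp(\lambda M_t-\lambda^2S_t)$ is a supermartingale starting at $1$. Put
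$K:=\lfloor\log T\rfloor\ge1$, and add up these supermartingales over the $2K$ values
$\lambda=\pm7^{-k}/b$, $0\le k<K$. By Lemma~\ref{lem:ville}, with probability at
least $1-\delta$ the sum, and hence each summand, stays below
$2\log(T)/\delta=2e^L\le e^{7L/4}$. On this event,
\begin{equation}\label{eq:lines}
\lambda|M_t|\le\lambda^2S_t+\tfrac74L
\qquad\text{for all } t\in[T] \text{ and all } \lambda=7^{-k}/b,\ 0\le k<K .
\end{equation}
Fix $t$. We have $b\le\rho_t\le7^Kb$, because $S_t/L\le b^2T$ and
$2\sqrt T\le2e^{(K+1)/2}\le(2e)^K\le7^K$. So some $\lambda$ in \eqref{eq:lines}
satisfies $u:=\lambda\rho_t\in[1,7]$. Using $S_t\le L\rho_t^2/4$ and then
$(u-1)(u-7)\le0$, we obtain
\[
\lambda|M_t|\le\tfrac14L\,(u^2+7)\le2Lu=\lambda\cdot2L\rho_t . \qedhere
\]
\end{proof}

\section{Proofs of the results in Section~\ref{sec:policy}}\label{app:policy}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
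Given $\F_{t-1}$, $x_t$ and $y_t$, the variable $g_t$ has mean $y_t$ and variance
$(y_t-f_t(x_t))^2(1/p_t-1)$. The claim is the law of total variance, applied
conditionally on $\F_{t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:conc}, only \eqref{eq:psi} remains, and we prove it path by path.
If $\Phi_1=\dots=\Phi_t=0$, then $r_1=\dots=r_t=0$, so $S_t=\sigma^{*2}_{1:t}$ and
\eqref{eq:psi} holds. Otherwise $p^*_{1:t}=\tau$, and
\[
D:=R(p^*_{1:t})-\min_{p\in[\beta,\tau]}R(p)=\tfrac12(\tau^2-\beta^2).
\]

Let $d_s:=\beta^2\Phi_s/(Bp_s^2)\in[0,1]$. Completing the square in
\eqref{eq:policy} shows that $p_s$ is the point of $[\beta,\tau]$ nearest to
$-\gamma\theta_{s-1}=(d_1+\dots+d_{s-1})/\sqrt T$. Let $n$ be the last round in $[t]$
with $p_n<\tau$, which exists because $p_1=\beta$. Then
$d_1+\dots+d_{n-1}<\tau\sqrt T$, and so
\begin{equation}\label{eq:sum}
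\sum_{s=1}^n d_s\le\min\{t,\ \tau\sqrt T+1\}\le\tau\sqrt T+\frac{t}{\tau\sqrt T}.
\end{equation}
For the last step, take the first entry of the minimum if $t\le\tau\sqrt T$, and the
second otherwise.

Rounds $n+1,\dots,t$ use $p_s=\tau$, as the benchmark does. Lemma~\ref{lem:var}
therefore gives
\[
S_t-\sigma^{*2}_{1:t}
=\sum_{s=1}^n r_s\Bigl(\frac1{p_s}-\frac1\tau\Bigr)
\overset{(i)}{\le}\frac{c_0B}{\beta^2\tau}\sum_{s=1}^n d_s\,p_s(\tau-p_s)
\overset{(ii)}{\le}\frac{c_0BD}{\beta^2\tau}\sum_{s=1}^n d_s
\overset{(iii)}{\le}\frac{c_0B}{\beta^2}\Bigl(D\sqrt T+\frac{t}{2\sqrt T}\Bigr),
\]
where (i) uses $r_s\le c_0\Phi_s=c_0Bd_sp_s^2/\beta^2$, (ii) uses
$p_s(\tau-p_s)\le\frac12(\tau+p_s)(\tau-p_s)\le D$, and (iii) uses \eqref{eq:sum}
and $D\le\tau^2/2$. This is \eqref{eq:psi}.
\end{proof}

\end{document}
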